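\documentclass[a4paper,10pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{theor}{Theorem}
\DeclareMathOperator{\dft}{DFT}
\DeclareMathOperator{\gl}{GL}
\newcommand{\F}{\mathbb F_2}
\newcommand{\mypar}[1]{{\bf #1.}}

\title{A Short Proof of the Characterization of\\ Walsh-Hadamard Transform Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Serre and P\"uschel determined which linear permutations can be placed around $n$ arrays of butterflies to obtain the Walsh-Hadamard transform on $2^n$ points. We give a short proof of their theorem, based on writing an array of butterflies as the sum of a shift and a sign change. We also derive their enumeration of these algorithms.
\end{abstract}

\section{Introduction}
The classical fast algorithms for the \emph{Walsh-Hadamard transform} (WHT), such as those modeled on the Fourier algorithms of Cooley and Tukey \cite{CT} and of Pease \cite{Pease}, alternate arrays of \emph{butterflies} with \emph{linear permutations}. Serre and P\"uschel \cite{SP17} characterized and enumerated all WHT algorithms of this shape, and later applied the result to streaming hardware \cite{SP19}. Their proof, the only one we are aware of, follows through every stage the sets of signals that depend positively or negatively on a given input.

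In this article, we prove the characterization (Theorem~\ref{trm:char}) by multiplying out a single product and looking at the signs of its terms. The enumeration (Corollary~\ref{trm:enum}) then follows by a change of variables. Both statements are from \cite{SP17}; our contribution is the simpler proof, which needs only elementary matrix algebra.

\subsection{Background and notation}
We keep most of the notation of \cite{SP17}. Throughout, $n$ is a positive integer.

\mypar{Binary representation} We identify an index $0\leq i<2^n$ with the column vector of its bits in $\F^n$, the least significant bit being at the bottom. The unit vectors $e_1,\dots,e_n$ of $\F^n$ are numbered \emph{from the bottom}, so that $e_k$ represents $2^{k-1}$. In particular, $e_1=(0,\dots,0,1)^T$ is the vector called $1_b$ in \cite{SP17}. We write $\delta_u$, $u\in\F^n$, for the unit vectors of $\mathbb R^{2^n}$.

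\mypar{Hadamard matrix} The WHT is the multiplication by the $n$-fold Kronecker product
\[
H_n=\dft_2\otimes\dots\otimes\dft_2,\quad\text{where }\dft_2=\begin{pmatrix}1&1\\1&-1\end{pmatrix}
\]
is the butterfly. Its entries are $H_n[v,u]=(-1)^{v^Tu}$, for $u,v\in\F^n$.

\mypar{Linear permutation} A matrix $Q\in\gl_n(\F)$ defines the permutation matrix $\pi(Q)$ by $\pi(Q)\delta_u=\delta_{Qu}$. Thus $\pi(Q)\pi(R)=\pi(QR)$. The perfect shuffle is $\pi(C_n)$, where $C_n$ is the bit rotation $e_1\mapsto e_2\mapsto\dots\mapsto e_n\mapsto e_1$. It satisfies $C_n^{k-1}e_1=e_k$, $C_n^{-T}=C_n$ and $C_n^n=I_n$.

\mypar{Sequence of linear permutations} A sequence $P=(P_0,\dots,P_n)$ of matrices in $\gl_n(\F)$ describes the algorithm
\[
W(P)=\pi(P_0)\cdot\prod_{k=1}^n\bigl((I_{2^{n-1}}\otimes\dft_2)\cdot\pi(P_k)\bigr).
\]
Products are written with $k$ increasing from left to right, and we abbreviate $P_{0:k}=P_0P_1\cdots P_k$. We call $\mathcal P$ the set of the sequences for which $W(P)=H_n$.

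\mypar{Spreading matrix} For $1\leq k\leq n$, let
\[
x_k=P_{0:k-1}\,e_1\quad\text{and}\quad y_k=P_{0:k-1}^{-T}\,e_1.
\]
In words, $x_k$ is the last column of $P_{0:k-1}$, and $y_k^T$ is the last row of its inverse. These vectors form the \emph{spreading matrix} $X$ and a second matrix $Y$:
\[
X=\begin{pmatrix}x_n&\cdots&x_1\end{pmatrix},\qquad Y=\begin{pmatrix}y_n&\cdots&y_1\end{pmatrix}.
\]
With our numbering, $Xe_k=x_k$ and $Ye_k=y_k$.

\subsection{Problem statement}
The equation $W(P)=H_n$ compares two real matrices of size $2^n$. The problem is to express it in terms of the $n\times n$ bit-matrices $P_k$ alone, and then to list its solutions.

\subsection{Characterization of WHT algorithms}
The first part is answered by \cite[Theorem~1]{SP17}, which we prove in Section~\ref{sec:char}.

\begin{theor}[Serre and P\"uschel]\label{trm:char}
A sequence $P$ belongs to $\mathcal P$ exactly when both of the following hold:
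\begin{itemize}
\item Its product is
\begin{equation}\label{equ:prod}
P_{0:n}=XX^T.
\end{equation}
\item Its spreading matrix is invertible, with
\begin{equation}\label{equ:inv}
X^{-1}=Y^T.
\end{equation}
\end{itemize}
For every $n\geq2$, neither condition implies the other.
\end{theor}

For $n=1$ there is only one sequence, and it satisfies both conditions.

\mypar{Cost} Testing the conditions takes $O(n)$ products and inversions of bit-matrices, hence $O(n^4)$ operations.

\subsection{Enumeration of WHT algorithms}
The second part is answered by \cite[Corollary~1]{SP17}, which we prove in Section~\ref{sec:enum}. For $Q\in\gl_{n-1}(\F)$, we write $\tilde Q=\left(\begin{smallmatrix}Q&0\\0&1\end{smallmatrix}\right)$.

\begin{cor}[Serre and P\"uschel]\label{trm:enum}
The elements of $\mathcal P$ are the sequences
\begin{equation}\label{equ:enum}
P_0=B\tilde Q_1,\qquad P_k=\tilde Q_k^{-1}C_n\tilde Q_{k+1}\quad(0<k<n),\qquad P_n=\tilde Q_n^{-1}C_nB^T,
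\end{equation}
with $B\in\gl_n(\F)$ and $Q_1,\dots,Q_n\in\gl_{n-1}(\F)$. Each element arises from exactly one choice of these matrices.
\end{cor}

\mypar{\boldmath Size of $\mathcal P$} It follows that
\[
|\mathcal P|=|\gl_n(\F)|\cdot|\gl_{n-1}(\F)|^n=2^{n-1}(2^n-1)\prod_{i=0}^{n-2}(2^{n-1}-2^i)^{n+1},
\]
which gives $1$, $6$ and $36288$ for $n=1,2,3$.\footnote{The first expression agrees with \cite{SP17}. The second is printed there with $2^{n+1}-2$ in place of $2^{n-1}(2^n-1)$, which accounts for the value $18144$ tabulated there for $n=3$.}

\subsection{Other transforms and other permutations}
The variants considered in \cite{SP17} follow in the same way as there.

\mypar{Reordered and scaled transforms} Replacing $P_0$ by $RP_0$, for a fixed $R\in\gl_n(\F)$, maps $\mathcal P$ bijectively to the algorithms for $\pi(R)H_n$. Dividing every butterfly by $\sqrt2$ gives the algorithms for the orthogonal matrix $2^{-n/2}H_n$.

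\mypar{Bit-index permutations} Section~\ref{sec:enum} shows that $B=X$ in \eqref{equ:enum}. If all $P_k$ are permutation matrices, then $B$ is invertible and its columns are unit vectors. It is therefore a permutation matrix, and so are the $Q_k$. The converse is clear, so there are $n!\,((n-1)!)^n$ algorithms of this kind.

\section{Proof of Theorem~\ref{trm:char}}\label{sec:char}
We first write $W(P)$ as a product of $n$ sums of two terms, times one permutation. Multiplying this product out shows that \eqref{equ:inv} is necessary (Lemma~\ref{lem:signs}). Once \eqref{equ:inv} holds, the product is the definition of $H_n$ in another basis of $\F^n$ (Lemma~\ref{lem:expr}).

The idea of obtaining \eqref{equ:inv} from the first row and column, and then computing $W(P)$, is that of \cite[Lemmas~2 and~3]{SP17}. The product replaces the dependency sets, the inductions over the stages, the auxiliary linear maps and the quadratic computation used there. Its ingredients are standard in quantum computing: the matrices $T_x$ and $Z_y$ below are Pauli operators, \eqref{equ:conj} is their conjugation by a circuit of CNOT gates \cite{Gottesman}, and multiplying out is a form of the sum over paths \cite{Dawson}. We verify everything we use.

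\mypar{Shifts and sign changes} For $x,y\in\F^n$, we define two symmetric $2^n\times2^n$ matrices by
\[
T_x\delta_u=\delta_{u+x}\quad\text{and}\quad Z_y\delta_u=(-1)^{y^Tu}\delta_u.
\]
For $Q\in\gl_n(\F)$, we have
\begin{equation}\label{equ:conj}
\pi(Q)\,(T_x+Z_y)\,\pi(Q)^{-1}=T_{Qx}+Z_{Q^{-T}y},
\end{equation}
since both sides map $\delta_u$ to $\delta_{u+Qx}+(-1)^{y^TQ^{-1}u}\delta_u$.

\mypar{Stages of an algorithm} As $\dft_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)+\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, the array of butterflies acting on bit $k$ is
\begin{equation}\label{equ:split}
I_{2^{n-k}}\otimes\dft_2\otimes I_{2^{k-1}}=T_{e_k}+Z_{e_k}.
\end{equation}
Every array in $W(P)$ thus equals $T_{e_1}+Z_{e_1}$. Substituting $\pi(P_k)=\pi(P_{0:k-1})^{-1}\pi(P_{0:k})$ for $1\leq k\leq n$ conjugates the $k^\text{th}$ array by $\pi(P_{0:k-1})$, and \eqref{equ:conj} gives
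\begin{equation}\label{equ:W}
W(P)=G\cdot\pi(P_{0:n}),\quad\text{where }G=(T_{x_1}+Z_{y_1})\cdots(T_{x_n}+Z_{y_n}).
\end{equation}

\subsection{Necessity of condition \eqref{equ:inv}}
A column of $1$s leaves no room for a negative term in the expansion of $G$.

\begin{lem}\label{lem:signs}
If all entries in row $0$ and in column $0$ of $W(P)$ equal $1$, then \eqref{equ:inv} holds.
\end{lem}
\begin{proof}
The factor $\pi(P_{0:n})$ permutes the columns and keeps column $0$ in place, so $G$ satisfies the same hypothesis. Multiplying out, $G\delta_0$ is a sum of $2^n$ terms, each of the form $\pm\delta_u$. The entries of $G\delta_0$ add up to $2^n$, so every term has the sign $+$.

For $1\leq k\leq\ell\leq n$, consider the term
\[
(T_{x_1}\cdots T_{x_{k-1}})\;Z_{y_k}\;(T_{x_{k+1}}\cdots T_{x_\ell})\;(Z_{y_{\ell+1}}\cdots Z_{y_n})\,\delta_0,
\]
where a group may be empty. The rightmost group fixes $\delta_0$, and shifts create no sign. The sign therefore comes from $Z_{y_k}$ alone, and we get
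\[
y_k^T(x_{k+1}+\dots+x_\ell)=0.
\]
Comparing consecutive values of $\ell$ gives $y_k^Tx_\ell=0$ for $\ell>k$.

The matrix $G^T$ is the product of the same factors in reverse order, so the same argument gives $y_k^Tx_\ell=0$ for $\ell<k$. Finally, $y_k^Tx_k=e_1^Te_1=1$. Hence $Y^TX=I_n$.
\end{proof}

\subsection{\boldmath Expression of $W(P)$ under condition \eqref{equ:inv}}
Condition \eqref{equ:inv} means that, in the basis $x_1,\dots,x_n$, the $k^\text{th}$ factor of $G$ acts on bit $k$ only.

\begin{lem}\label{lem:expr}
If \eqref{equ:inv} holds, then $W(P)=\pi(X)\,H_n\,\pi(X^{-1}P_{0:n})$.
\end{lem}
\begin{proof}
Multiplying the matrices \eqref{equ:split} gives $H_n=(T_{e_1}+Z_{e_1})\cdots(T_{e_n}+Z_{e_n})$. Since $Xe_k=x_k$ and $X^{-T}e_k=Ye_k=y_k$, identity \eqref{equ:conj} gives $\pi(X)H_n\pi(X)^{-1}=G$. We conclude with \eqref{equ:W}.
\end{proof}

\subsection{Proof of Theorem~\ref{trm:char}}
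Row $0$ and column $0$ of $H_n$ consist of $1$s, so every $P\in\mathcal P$ satisfies \eqref{equ:inv} by Lemma~\ref{lem:signs}. For any $P$ that satisfies \eqref{equ:inv}, Lemma~\ref{lem:expr} gives
\[
W(P)[v,u]=H_n[X^{-1}v,\,X^{-1}P_{0:n}u]=(-1)^{v^T(XX^T)^{-1}P_{0:n}u}.
\]
This equals $(-1)^{v^Tu}$ for all $u$ and $v$ if and only if $(XX^T)^{-1}P_{0:n}=I_n$, which is \eqref{equ:prod}. This proves the equivalence.

For $n\geq2$, two examples show that neither condition implies the other.
\begin{itemize}
\item For $P=(I_n,C_n,\dots,C_n,I_n)$, we have $X=Y=I_n$ and $P_{0:n}=C_n^{n-1}\neq I_n$. Thus \eqref{equ:inv} holds and \eqref{equ:prod} fails.
\item Let $A=I_n+e_1e_2^T$, which is its own inverse and fixes $e_1$. For $P=(A,AC_n,C_n,\dots,C_n)$, we have $P_{0:k}=C_n^k$ for $k\geq1$, so $X=P_{0:n}=I_n$. However, $y_1=A^Te_1=e_1+e_2$, so $Y\neq I_n$. Thus \eqref{equ:prod} holds and \eqref{equ:inv} fails.\qed
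\end{itemize}

\section{Proof of Corollary~\ref{trm:enum}}\label{sec:enum}
We use the change of variables of \cite[Section~3]{SP17}, arranged to give both directions at once. Fix a sequence $P$ and a matrix $B\in\gl_n(\F)$. A sequence is determined by its partial products. Since $C_n^n=I_n$, the system \eqref{equ:enum} is therefore equivalent to
\[
P_{0:k-1}=BC_n^{k-1}\tilde Q_k\quad(1\leq k\leq n)\qquad\text{and}\qquad P_{0:n}=BB^T.
\]
The only candidate for $\tilde Q_k$ is thus the invertible matrix $S_k=C_n^{1-k}B^{-1}P_{0:k-1}$. It has the required block form exactly when its last column is $e_1$ and its last row is $e_1^T$, that is, when $S_ke_1=S_k^{-T}e_1=e_1$. As
\[
S_ke_1=C_n^{1-k}B^{-1}x_k\quad\text{and}\quad S_k^{-T}e_1=C_n^{1-k}B^Ty_k,
\]
this amounts to $x_k=Be_k$ and $y_k=B^{-T}e_k$.

Consequently, \eqref{equ:enum} has a solution $Q_1,\dots,Q_n$ if and only if
\[
X=B,\qquad Y=B^{-T},\qquad P_{0:n}=BB^T,
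\]
and this solution is unique. Such a matrix $B$ exists exactly when \eqref{equ:prod} and \eqref{equ:inv} hold, and it must then be $X$. Theorem~\ref{trm:char} completes the proof.\qed

\section{Conclusion}
Splitting the butterfly into a shift and a sign change reduces the theorem of Serre and P\"uschel to a count of signs and a change of basis. The count relies on having exactly $n$ arrays, so that $2^n$ terms must fill $2^n$ entries. With more arrays, a product like \eqref{equ:W} is still available, but its terms may cancel. It would be interesting to know whether it leads to an equally explicit description of these longer algorithms.

\end{document}
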